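\documentclass[preprint,12pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\begin{frontmatter}

\title{On the number of risk averse competitive equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gérard, Leclère and Philpott found three competitive equilibria in a two-scenario quadratic market with one consumer, one risk averse producer and no risk trading. We count the equilibria of their model with $n$ scenarios, assuming that every probability in the risk set charges all scenarios. For comonotone coherent risk measures the maximum number is exactly $n^2-n+1$. For risk sets with $K$ extreme points and $n\ge3$, the maximum number of connected components of equilibria with positive prices is exactly $2K-1$. If $n\ge4$ then, in almost every market with positive risk neutral prices, suitable risk measures arbitrarily close to the expectation attain this second bound, and others give a continuum of equilibria. We also give a market whose only equilibrium is unstable under tâtonnement.
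\end{abstract}

\end{frontmatter}

\section{Introduction}

Electricity producers commit part of their output before demand and renewable supply are known. Their behaviour is often modelled as a competitive equilibrium in which each agent evaluates a random profit with a coherent risk measure \cite{ADEH}. When every risk can be traded, such an equilibrium solves a risk averse planning problem (see Ralph and Smeers \cite{RS}, Philpott, Ferris and Wets \cite{PFW} and Ferris and Philpott \cite{FP}). Strict concavity then makes the dispatch unique.

Without risk trading, uniqueness is lost. Gérard, Leclère and Philpott \cite{GLP} gave a quadratic market with two scenarios and three equilibria, of which two are stable and one is unstable. They observed that this persists on a small set of parameters of positive measure. Abada, de Maere d'Aertrycke and Smeers \cite{AMS} study existence and multiplicity in investment models by degree theory, and Cory-Wright and Zakeri \cite{CZ} prove existence in stochastic auctions with a price cap. In a different model, Mandler \cite{Mandler} obtains indeterminate asset prices from ambiguity aversion. We know of no earlier sharp bound on the number of equilibria in the model of \cite{GLP}. Such a bound matters in computation, since it says how many equilibria a solver may have missed.

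In this paper we prove two sharp bounds. We keep the model of \cite{GLP}, with one producer, one consumer and quadratic data, and we assume that the probabilities in the risk set charge all $n$ scenarios. For comonotone risk measures, a class containing the spectral measures and the mixtures of mean and average value at risk, there are at most $n^2-n+1$ equilibria. No genericity is assumed. For every $n\ge2$ this number is attained on an open set of markets. The example of \cite{GLP} is thus the first of an infinite family of extremal ones. For a risk set with $K$ extreme points, the equilibria with positive prices form at most $2K-1$ connected components, and three scenarios suffice to attain this number for every $K$.

We also show that multiplicity does not require special costs or utilities. With at least four scenarios, almost every market whose risk neutral prices are positive has $2K-1$ equilibria for a suitable risk set with $K$ extreme points, as close as we like to the reference probability. With general risk sets, any nonempty compact set of first-stage decisions near the risk neutral one can be made the equilibrium set. Finally we give a market with a single equilibrium, which is unstable. These last two results are counterparts of classical results of Mas-Colell \cite{MC} and Scarf \cite{Scarf} on exchange economies.

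Section~\ref{sec:statement} recalls the model and reduces it to one variable. Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:multiple} contains the constructions. Two computations are deferred to the appendices.

\subsection{Notation}
The set of scenarios is $\Omega=\{1,\dots,n\}$ with $n\ge2$. Random variables and probabilities are vectors of $\RR^n$, so $Q\cdot Z$ is the expectation of $Z$ under $Q$. We write $\one=(1,\dots,1)$ and $a_+=\max(a,0)$. A vector is positive if all its coordinates are. A permutation $\sigma$ \emph{sorts} $Z$ if $Z_{\sigma(1)}\le\dots\le Z_{\sigma(n)}$. Ranks are counted from the lowest value.

\section{Statement of problem}\label{sec:statement}

A \emph{market} is a point $(c,(c_i,r_i,V_i)_{i\in\Omega})$ of $(0,\infty)^{3n+1}$. The producer makes $x$ in advance at cost $\frac12cx^2$, and adds $x_i$ in scenario $i$ at cost $\frac12c_ix_i^2$. The consumer draws utility $V_iy_i-\frac12r_iy_i^2$ from a quantity $y_i$.

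\subsection{Risk measures}
The producer uses a coherent risk measure
\[
\FF[Z]=\min_{Q\in\cQ}Q\cdot Z ,
\]
where the \emph{risk set} $\cQ$ is a nonempty compact convex set of probabilities. \emph{Throughout the paper, every $Q\in\cQ$ charges all scenarios.} Hence $\FF$ is strictly increasing in each coordinate. We call $\FF$ \emph{polyhedral} if $\cQ$ has finitely many extreme points.

\begin{mydef}
The measure $\FF$ is \emph{comonotone} if for each permutation $\sigma$ there is $Q_\sigma\in\cQ$ such that $\FF[Z]=Q_\sigma\cdot Z$ whenever $\sigma$ sorts $Z$.
\end{mydef}

This is the comonotonic additivity of Schmeidler \cite{Sch}. It implies that $\cQ$ is the convex hull of the $Q_\sigma$. The \emph{spectral} measure with weights $w_1\ge\dots\ge w_n>0$, summing to one, is the case $Q_\sigma(\sigma(l))=w_l$. The example of \cite{GLP} uses the weights $(\frac34,\frac14)$.

\subsection{Equilibrium problem}
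As in \cite{GLP}, a price vector $\pi$ is an \emph{equilibrium} if the following system has a solution:
\begin{subequations}
\begin{align}
&\max_{x,\,x_1,\dots,x_n\ge0}\ \FF\Big[\big(\pi_i(x+x_i)-\tfrac12cx^2-\tfrac12c_ix_i^2\big)_{i\in\Omega}\Big],\\
&\max_{y_i\ge0}\ V_iy_i-\tfrac12r_iy_i^2-\pi_iy_i,\qquad i\in\Omega,\\
&0\le x+x_i-y_i\perp\pi_i\ge0,\qquad i\in\Omega. \label{eq:clear}
\end{align}
\end{subequations}
The \emph{tâtonnement} is the differential equation $\dot\pi_i=y_i-x-x_i$, where the quantities are the best responses to $\pi$. An equilibrium with positive prices is \emph{stable} if it is locally asymptotically stable for this equation, and \emph{unstable} if it is not Lyapunov stable.

\subsection{Reduction to the first-stage decision}
Put $d_i=V_i/r_i$ and $\kappa_i=(1/c_i+1/r_i)^{-1}$, and define
\[
p_i(x)=\kappa_i(d_i-x)_+,\qquad
g_i(x)=xp_i(x)+\frac{p_i(x)^2}{2c_i},\qquad
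h_Q(x)=Q\cdot p(x)-cx .
\]
We shall see that $p_i(x)$ is the clearing price in scenario $i$, and $g_i(x)$ the profit before the first-stage cost. For $x<d_i$ we have
\begin{equation}\label{eq:der}
g_i'(x)=p_i(x)-\kappa_i\Big(x+\frac{p_i(x)}{c_i}\Big),\qquad
g_i''(x)=-2\kappa_i+\frac{\kappa_i^2}{c_i}.
\end{equation}
The function $h_Q$ is continuous and decreasing, with slopes at most $-c$. Its unique zero $\xi(Q)$ lies in $(0,\max_id_i)$ and satisfies
\begin{equation}\label{eq:xi}
|\xi(Q)-x|\le|h_Q(x)|/c\qquad\text{for all }x.
\end{equation}
In particular $\xi$ is continuous. Finally let
\[
M(x)=\argmin_{Q\in\cQ}Q\cdot g(x),\qquad
\Phi(x)=\{h_Q(x):Q\in M(x)\},
\]
and let $E=\{x:0\in\Phi(x)\}$. Note that $E\subset\xi(\cQ)$.

\begin{prop}\label{prop:red}
The map $x\mapsto p(x)$ is a bijection from $E$ onto the set of equilibria. The set $E$ is closed. If $\max\Phi(a)\ge0\ge\min\Phi(b)$, then $E$ meets the closed segment with ends $a$ and $b$.
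\end{prop}

\begin{proof}
Let $\pi\ge0$. The consumer chooses $y_i=(V_i-\pi_i)_+/r_i$. Since $\FF$ is strictly increasing, the producer chooses $x_i=\pi_i/c_i$, and $x$ maximizes
\[
-\tfrac12cx^2+\min_{Q\in\cQ}\sum_iQ_i\Big(\pi_ix+\frac{\pi_i^2}{2c_i}\Big).
\]
This function is strictly concave, and increasing for $x<0$. By Danskin's theorem its maximizer $X(\pi)$ is the only $x$ such that $cx=Q\cdot\pi$ for some $Q$ attaining the minimum at $x$.

For $x\ge0$, the excess supply $x+\pi_i/c_i-y_i$ is strictly increasing in $\pi_i$. It equals $x-d_i$ at $\pi_i=0$, and it vanishes at $\kappa_i(d_i-x)$ when $x<d_i$. So \eqref{eq:clear} is equivalent to $\pi=p(x)$, and $x=X(p(x))$ is equivalent to $x\in E$. The map $p$ is injective on $(0,\max_id_i)$.

The map $\Phi$ is locally bounded, has a closed graph, and its values are nonempty intervals. Hence the sets $\{\max\Phi\ge0\}$ and $\{\min\Phi\le0\}$ are closed, cover $\RR$, and intersect in $E$. The last claim follows from the connectedness of a segment.
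\end{proof}

From now on the points of $E$ are also called equilibria.

\section{Upper bounds on the number of equilibria}\label{sec:upper}

\subsection{The comonotone case}
A comonotone risk set can have $n!$ extreme points. The bound is much smaller because $\Phi$ can jump upwards only at points of the following kind.

\begin{mydef}
A pair of scenarios has a \emph{reversal} at $x>0$ if it can be labelled $i,j$ so that
\[
g_i(x)=g_j(x),\qquad p_i(x)>p_j(x),\qquad g_i'(x)\le g_j'(x).
\]
\end{mydef}

For $x>0$, the profit $g_i(x)$ vanishes exactly when $p_i(x)$ does. The first two conditions therefore force $x<\min(d_i,d_j)$, so the derivatives exist. Two profit curves may cross twice, but the next lemma shows that only one crossing can be a reversal.

\begin{lem}\label{lem:rev}
Each pair of scenarios has at most one reversal.
\end{lem}

\begin{proof}
Let $\delta=\min(d_i,d_j)$. On $[0,\delta]$, the function $D=g_i-g_j$ is a polynomial of degree at most two, and $\Delta=p_i-p_j$ is affine. A reversal is a point of $(0,\delta)$ where $D=0$, $\Delta\ne0$ and $\Delta D'\le0$.

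Suppose that $D\equiv0$. Then $g_i(\delta)=g_j(\delta)=0$, so $d_i=d_j=\delta$. By \eqref{eq:der} the left derivatives of $g_i$ and $g_j$ at $\delta$ are $-\kappa_i\delta$ and $-\kappa_j\delta$. Thus $\kappa_i=\kappa_j$ and $\Delta\equiv0$, and there is no reversal.

Suppose now that $D\not\equiv0$ and that $a<b$ are reversals. They are the two roots of $D$, and both are simple. Exchanging $i$ and $j$ if necessary, assume that $\Delta(b)>0$. Then $D'(b)<0<D'(a)$, which gives $D(\delta)<0$ and $\Delta(a)<0$. So $\Delta$ is increasing and $\Delta(\delta)>0$. It follows that $p_i(\delta)>0$, hence $\delta=d_j$ and $D(\delta)=g_i(\delta)>0$. This is a contradiction.
\end{proof}

\begin{theo}\label{th:com}
If $\FF$ is comonotone, every market with $n$ scenarios has at most $n^2-n+1$ equilibria.
\end{theo}

\begin{proof}
We first identify the ends of $\Phi(x)$. By Danskin's theorem, $\min_{Q\in M(x)}Q\cdot p(x)$ is the right derivative of $s\mapsto\FF[g(x)+sp(x)]$ at $0$. If $\sigma$ sorts $g(x)$ and lists tied scenarios by nondecreasing price, then it sorts $g(x)+sp(x)$ for all small $s\ge0$. Hence $\min\Phi(x)=h_{Q_\sigma}(x)$. In the same way, $\max\Phi(x)=h_{Q_\sigma}(x)$ if $\sigma$ sorts $g(x)$ and lists tied scenarios by nonincreasing price.

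Let $x>0$ be a point where no pair has a reversal, and let $z>x$ be close to $x$. Choose $\sigma$ sorting $g(z)$ with $\max\Phi(z)=h_{Q_\sigma}(z)$. By continuity $\sigma$ also sorts $g(x)$. If $g_i(x)=g_j(x)$ and $p_i(x)>p_j(x)$, then $g_i'(x)>g_j'(x)$, so $g_i(z)>g_j(z)$. Thus $\sigma$ lists the scenarios tied at $x$ by nondecreasing price, and
\[
\max\Phi(z)=h_{Q_\sigma}(z)<h_{Q_\sigma}(x)=\min\Phi(x).
\]
Symmetrically, $\min\Phi(z)>\max\Phi(x)$ for $z<x$ close to $x$.

Consider an open interval of $(0,\infty)$ without reversals. At an equilibrium in this interval, $\Phi$ is positive immediately to the left and negative immediately to the right. These equilibria are therefore isolated. If there were two of them then, $E$ being closed, there would be two consecutive ones $a<b$. But $\Phi$ is negative just after $a$ and positive just before $b$, so Proposition~\ref{prop:red} gives an equilibrium in between. Hence the interval contains at most one equilibrium.

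By Lemma~\ref{lem:rev} there are $N\le\binom n2$ reversal points. They cut $(0,\infty)$ into $N+1$ open intervals, so $|E|\le2N+1\le n^2-n+1$.
\end{proof}

\begin{remark}
The $d_i$ and the isolated zeros of the functions $g_i-g_j$ cut $(0,\max_id_i)$ into $O(n^2)$ intervals. On each of them $\Phi$ is one affine function, since scenarios tied on a whole interval have equal prices there. At the cut points, the proof above gives both ends of $\Phi$. All equilibria can thus be listed with $O(n^2)$ sorts, evaluations of $Q_\sigma$, and equations of degree at most two.
\end{remark}

\subsection{The polyhedral case}
The lower envelope of $K$ parabolas has at most $2K-1$ pieces (see Sharir and Agarwal \cite{SA}). Equilibria can lie both inside pieces and at breakpoints, so this fact alone does not give the next bound. We argue instead by removing the most convex parabola.

\begin{theo}\label{th:poly}
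If $\cQ$ has $K$ extreme points, the equilibria with positive prices form at most $2K-1$ connected components. The whole set $E$ has at most $n(2K-1)$ components.
\end{theo}

\begin{proof}
Let $I$ be an interval with no $d_i$ in its interior. Both claims follow if $E\cap I$ has at most $2K-1$ components. Let $Q^1,\dots,Q^K$ be the extreme points. On $I$, the function $G_k=Q^k\cdot g$ is a polynomial of degree at most two, and $H_k=h_{Q^k}$ is affine and decreasing. Extend these polynomials to $\RR$.

For a nonempty set $A$ of indices, let $E_A$ be the set of $x\in\RR$ such that
\[
0\in\conv\Big\{H_k(x):k\in A,\ G_k(x)=\min_{l\in A}G_l(x)\Big\}.
\]
The last paragraph of the proof of Proposition~\ref{prop:red} applies to $E_A$: it is closed, and it meets every segment on which the sign changes. We show by induction that $E_A$ has at most $2|A|-1$ components. This suffices, because $E\cap I=E_{\{1,\dots,K\}}\cap I$.

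If the $G_k$, $k\in A$, all coincide, then $E_A$ is the segment spanned by the zeros of the $H_k$. Otherwise let $G$ be one of them with the largest coefficient of $x^2$. Put $B=\{k\in A:G_k=G\}$, $A'=A\setminus B$ and
\[
J=\{x:G(x)\le G_k(x)\text{ for all }k\in A'\}.
\]
We prove that $E_A$ has at most two more components than $E_{A'}$.

For $k\in A'$ the polynomial $G-G_k$ is convex and not identically zero. So $J$ is a closed interval, and the inequalities defining it are strict in its interior. Outside $J$ the set $E_A$ agrees with $E_{A'}$, so we may assume that $J\ne\emptyset$. In the interior of $J$, it agrees with the segment $E_B$. Let $m$ be the number of components of $E_A\setminus J=E_{A'}\setminus J$, which is finite by induction. Call a component of $E_A$ or $E_{A'}$ \emph{inner} if it is contained in $J$, and \emph{outer} otherwise. Then $E_A$ has at most $m$ outer components and at most three inner ones.

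Suppose first that $J$ lies in the interior of a component of $E_{A'}$ having points on both sides of $J$. Then $E_{A'}$ has $m-1$ components. Since $E_A$ is closed, both ends of $J$ belong to outer components of $E_A$. So $E_A$ has at most one inner component, and at most $m+1$ in all.

In the other case $E_{A'}$ has exactly $m$ outer components, and we are done unless $E_A$ has three inner components. If it does, then $J=[a,b]$ and these components are $\{a\}$, $E_B\subset(a,b)$ and $\{b\}$. Thus $H_k(a)>0>H_k(b)$ for $k\in B$. As $a,b\in E_A$, some $k\in A'$ minimizing at $a$ has $H_k(a)\le0$, and some $l\in A'$ minimizing at $b$ has $H_l(b)\ge0$. Therefore a component of $E_{A'}$ meets $J$. It is inner, since otherwise $E_A$ would contain an interval outside $J$ adjacent to $a$ or to $b$. So $E_{A'}$ has at least $m+1$ components, while $E_A$ has at most $m+3$.
\end{proof}

\section{Markets with multiple or unstable equilibria}\label{sec:multiple}

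We now show that the bounds $n^2-n+1$ and $2K-1$ are attained. Stability is decided by Lemma~\ref{lem:stab} in \ref{app:stab}.

\subsection{Attaining the comonotone bound}
The next lemma, proved in \ref{app:local}, reproduces any arrangement of lines inside a market.

\begin{lem}\label{lem:zoom}
Let $\ell_1,\dots,\ell_n$ be affine functions, $u\in\RR^n$ and $T>0$. For each small $\varepsilon>0$ there is a market such that, for $|t|\le T$, the prices $p(1+\varepsilon t)$ are positive and
\begin{align*}
(g_i-g_j)(1+\varepsilon t)&=\varepsilon^2\big(\ell_i(t)-\ell_j(t)+O(\varepsilon)\,t^2\big),\\
h_Q(1+\varepsilon t)&=2\varepsilon\big(Q\cdot u-t+O(\varepsilon)\,t\big)
\end{align*}
for all $i,j$ and all probabilities $Q$. The coefficients $O(\varepsilon)$ do not depend on $t$.
\end{lem}

For a spectral measure, at a point $t$ where the $\ell_i(t)$ are distinct, $\Phi(1+\varepsilon t)/(2\varepsilon)$ is thus a single number for small $\varepsilon$. It tends to
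\[
\Psi(t)=Q_\sigma\cdot u-t,\qquad\text{where $\sigma$ sorts $\ell(t)$.}
\]
We look for lines such that $\Psi$ jumps from negative to positive at every crossing.

\begin{theo}\label{th:sharp}
Let $n\ge2$, and let $\FF$ be a spectral measure with weights $w_l=\alpha+\gamma3^{-l}$, where $\alpha\ge0$ and $\gamma>0$. There is a nonempty open set of markets having exactly $n^2-n+1$ equilibria. All of them have positive prices, $\binom n2+1$ are stable and $\binom n2$ are unstable.
\end{theo}

\begin{proof}
For a large number $R$, put
\[
\ell_j(t)=\frac{R^j}{3}+\frac{t}{3^j},\qquad u_j=\frac{3^jR^j}{\gamma}-C,
\]
where $C$ is chosen so that $\sum_jw_ju_j=0$. For $j<m$, we have $\ell_m(t)<\ell_j(t)$ exactly when $t$ exceeds
\[
t_{mj}=(R^m-R^j)\tau_{mj},\qquad\text{where}\quad
\tau_{mj}=\frac{3^{j-1}}{1-3^{j-m}}\in\Big(3^{j-1},\frac{3^j}2\Big].
\]
For large $R$ the crossings therefore occur in the order $t_{21}<t_{31}<t_{32}<t_{41}<\cdots$.

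Let $m\ge2$ and $0\le j<m$. Consider the interval on which the crossings already passed are those among the lines $1,\dots,m-1$, together with $t_{m1},\dots,t_{mj}$. There, line $m$ has rank $m-j$, and each line $i>m$ has rank $i$. Hence
\[
Q_\sigma\cdot u=\sum_i\big(w_{\mathrm{rank}(i)}-w_i\big)\frac{3^iR^i}{\gamma}
=(3^j-1)R^m+O(R^{m-1}).
\]
For large $R$ and $1\le j<m$, the one-sided limits of $\Psi$ at $t_{mj}$ thus satisfy
\begin{align*}
\Psi(t_{mj}-)&=(3^{j-1}-1-\tau_{mj})R^m+O(R^{m-1})<0,\\
\Psi(t_{mj}+)&=(3^{j}-1-\tau_{mj})R^m+O(R^{m-1})>0.
\end{align*}
Fix such an $R$. Take $T$ larger than every $t_{mj}$ and every $|u_i|$, so that $\Psi(-T)>0>\Psi(T)$.

Apply Lemma~\ref{lem:zoom} with $\varepsilon$ small. On $[1-\varepsilon T,1+\varepsilon T]$ each difference $g_m-g_j$ has exactly one zero. These zeros are simple and are ordered as the $t_{mj}$. They cut the interval into $\binom n2+1$ pieces. Inside each piece $M(x)$ is a single $Q_\sigma$, and $h_{Q_\sigma}$ is positive at the left end and negative at the right end. So each piece has an equilibrium in its interior, which is stable by Lemma~\ref{lem:stab}(i).

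The weights are strictly decreasing, so $Q_\sigma\in M(x)$ only if $\sigma$ sorts $g(x)$. At the zero $x$ of $g_m-g_j$, the extreme points in $M(x)$ are therefore those of the two adjacent pieces, say $Q^-$ on the left and $Q^+$ on the right. We have $h_{Q^-}(x)<0<h_{Q^+}(x)$, so $x\in E$. Moreover $(Q^+-Q^-)\cdot g$ is a positive multiple of $g_m-g_j$, whose derivative at $x$ is negative. By Lemma~\ref{lem:stab}(ii), $x$ is unstable.

We have found $2\binom n2+1$ equilibria, and Theorem~\ref{th:com} excludes any other. The simple zeros and strict inequalities used above persist under small changes of the market.
\end{proof}

For $n=2$ and $\alpha=0$ the weights are those of \cite{GLP}. For small $\gamma$ the measure is arbitrarily close to the mean.

A single average value at risk term already allows a superlinear number of equilibria. We use Tóth's lower bound for halving lines \cite{Toth} in its dual form: there is $\beta_0>0$ such that, for infinitely many even $N$, some family of $N$ nonvertical lines, no three concurrent, has at least $N\exp(\beta_0\sqrt{\log N})$ crossings between the lines of ranks $N/2$ and $N/2+1$.

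\begin{prop}
Let $0<\lambda<1$. For even $n$, let $\FF[Z]$ be $1-\lambda$ times the average of the $Z_i$, plus $\lambda$ times the average of the $n/2$ lowest ones. There is $\beta>0$ such that, for infinitely many $n$, some market has at least $n\exp(\beta\sqrt{\log n})$ equilibria.
\end{prop}

\begin{proof}
Take Tóth's $N$ lines, with $L$ crossings of the stated kind, and add a horizontal line above these crossings. At each of them the median of the $N+1$ lines passes from one line to another. Surround their abscissas by short disjoint closed intervals, at whose ends all lines take distinct values. Give each line $\ell_i$ a sign $s_i=\pm1$. Averaging over all choices shows that, for one choice, the two median lines have opposite signs on at least $L/2$ intervals.

Replace $\ell_i$ by two scenarios, with lines $\ell_i-\delta$ and $\ell_i+\delta$ and with values of $u$ equal to $s_iU$ and $-s_iU$ respectively. Then $n=2N+2$ and $u$ has average zero. For small $\delta>0$, at an end $t$ of one of our intervals, the lowest half consists of $N/2$ complete pairs and the lower copy of the median line $\ell_i$. So $\Psi(t)=\lambda s_iU/(N+1)-t$, which has the sign $s_i$ when $U$ is large. Lemma~\ref{lem:zoom} and Proposition~\ref{prop:red} give a market with at least $L/2$ equilibria. Any $\beta\in(0,\beta_0)$ will do.
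\end{proof}

\subsection{Prescribing the equilibria of a given market}
We now fix the market and vary only the risk set. Let $P$ be a probability charging all scenarios, and let $x^*=\xi(P)$ be the risk neutral equilibrium.

\begin{mydef}
The market is \emph{fragile} at $P$ if $p(x^*)$ is positive, $g(x^*)$ is not a multiple of $\one$, and some $v\in\RR^n$ satisfies
\[
v\cdot\one=0,\qquad v\cdot g(x^*)=0,\qquad v\cdot g'(x^*)<0<v\cdot p(x^*).
\]
\end{mydef}

\begin{prop}\label{prop:generic}
Fix $P$. If $n\ge3$, the markets fragile at $P$ contain a nonempty open set. If $n\ge4$, Lebesgue-almost every market with positive $p(x^*)$ is fragile at $P$.
\end{prop}

\begin{proof}
On the open set where $p(x^*)$ is positive, $x^*=\sum_iP_i\kappa_id_i/(c+P\cdot\kappa)$. So $p(x^*)$, $g(x^*)$ and $g'(x^*)$ are rational functions of the market there. By \ref{app:local}, the vectors $p(1),g(1),g'(1)$ can be chosen freely near $\one,\frac54\one,-\frac12\one$. Taking $c=P\cdot p(1)$ then gives $x^*=1$.

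If $n\ge4$, we can make $\one,p(x^*),g(x^*),g'(x^*)$ linearly independent. Some minor of order four is therefore a nonzero rational function, and it is nonzero on an open subset of full measure. Linear independence implies fragility.

If $n=3$, take a small $\varepsilon>0$ and
\[
p(1)=\one+\varepsilon(1,0,0),\quad g(1)=\tfrac54\one+\varepsilon(0,0,1),\quad g'(1)=-\tfrac12\one-\varepsilon(1,0,0).
\]
The cross product $v=\one\times g(x^*)$ equals $\varepsilon(1,-1,0)$ and satisfies the conditions. By continuity the same formula for $v$ works in nearby markets.
\end{proof}

\begin{theo}\label{th:any}
Let the market be fragile at $P$, and let $\mathcal U$ be a neighbourhood of $P$ among probabilities. There is $\eta>0$ such that the interval $I=[x^*-\eta,x^*+\eta]$ has the following properties.

(i) For all $K\ge1$ and all $a_1<\dots<a_K$ in $I$, some risk set $\cQ\subset\mathcal U$ with $K$ extreme points gives exactly $2K-1$ equilibria, all with positive prices. They are the points $a_k$, which are stable, and one unstable equilibrium in each interval $(a_k,a_{k+1})$.

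(ii) For every nonempty compact set $S\subset I$, some risk set $\cQ\subset\mathcal U$ gives $E=S$.
\end{theo}

\begin{proof}
We build a curve of probabilities $Q(z)$ along which the worst case for $g(x)$ is $Q(x)$. Choose $e\in\RR^n$ with $e\cdot\one=0$ and $e\cdot g(x^*)>0$, and put
\[
\theta(x)=-\frac{v\cdot g(x)}{e\cdot g(x)},\qquad b(x)=v+\theta(x)e .
\]
Then $\theta(x^*)=0$ and $\theta'(x^*)>0$. Let $I_0$ be a nontrivial compact interval centred at $x^*$ on which $p$, $e\cdot g$, $\theta'$ and $b\cdot p$ are positive. Shrink $\mathcal U$ so that it is convex, its elements charge all scenarios, and $\xi(\mathcal U)\subset I_0$. Then $E\subset I_0$ whenever $\cQ\subset\mathcal U$.

Take $\eta$ so small that $I\subset I_0$. Let $\psi$ be a $C^1$ function on $I$ that has a zero and satisfies $|\psi'|\le c$. Define $Q$ on $I$ by the affine differential equation
\[
Q'(z)=\mu(z)b(z),\qquad
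\mu(z)=\frac{\psi'(z)+c+Q(z)\cdot\kappa}{b(z)\cdot p(z)},\qquad
Q(x^*)=P+\frac{\psi(x^*)}{v\cdot p(x^*)}\,v .
\]
Its coefficients are bounded independently of $\psi$ and $\eta$, and $|\psi(x^*)|\le c\eta$. By Gronwall's lemma $Q(z)=P+O(\eta)$, uniformly in $z$ and $\psi$. Also $Q(z)\cdot\one=1$. We can thus fix $\eta$ so that $Q(I)\subset\mathcal U$ for every such $\psi$. Then $Q(z)\cdot\kappa>0$, so $\mu>0$.

The function $z\mapsto h_{Q(z)}(z)$ equals $\psi(x^*)$ at $x^*$, and its derivative is $Q'\cdot p-Q\cdot\kappa-c=\psi'$. Hence
\begin{equation}\label{eq:psi}
h_{Q(z)}(z)=\psi(z),\qquad z\in I.
\end{equation}
For $x\in I_0$ and $z\in I$ we also have
\begin{equation}\label{eq:env}
Q'(z)\cdot g(x)=\mu(z)\,\big(\theta(z)-\theta(x)\big)\,e\cdot g(x).
\end{equation}
So $z\mapsto Q(z)\cdot g(x)$ is strictly decreasing for $z<x$ and strictly increasing for $z>x$.

(i) Take $\psi=0$, $Q^k=Q(a_k)$ and $\cQ=\conv\{Q^1,\dots,Q^K\}$. We have $M(a_k)=\{Q^k\}$ and $Q^l\cdot g(a_k)>Q^k\cdot g(a_k)$ for $l\ne k$, so these are $K$ distinct extreme points. By \eqref{eq:psi}, $\xi(Q^k)=a_k$. Integrating \eqref{eq:env} and using the mean value theorem, we find $\Lambda_k>0$ and $z_k\in(a_k,a_{k+1})$ such that
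\[
(Q^{k+1}-Q^k)\cdot g(x)=\Lambda_k\big(\theta(z_k)-\theta(x)\big)\,e\cdot g(x),\qquad x\in I_0 .
\]
Removing the $z_k$ cuts $I_0$ into $K$ intervals. On the $k$th one $M(x)=\{Q^k\}$, so its only equilibrium is $a_k$. At $z_k$ the minimizing extreme points are $Q^k$ and $Q^{k+1}$, and $h_{Q^k}(z_k)<0<h_{Q^{k+1}}(z_k)$. Thus $z_k\in E$. Since $(Q^{k+1}-Q^k)\cdot g'(z_k)<0$, Lemma~\ref{lem:stab} gives the claims on stability.

(ii) Every closed subset of $\RR$ is the zero set of a smooth function. After scaling, we may thus take $\psi$ with zero set $S$. Let $\cQ$ be the convex hull of $Q([\min S,\max S])$, which is compact. For $x\in[\min S,\max S]$ we have $M(x)=\{Q(x)\}$, so $\Phi(x)=\{\psi(x)\}$. For $x\in I_0$ with $x>\max S$ we have $M(x)=\{Q(\max S)\}$. By \eqref{eq:psi}, $\xi(Q(\max S))=\max S$, so $x\notin E$. The case $x<\min S$ is the same.
\end{proof}

Theorems~\ref{th:com}, \ref{th:poly}, \ref{th:sharp} and~\ref{th:any}, with Proposition~\ref{prop:generic}, give the exact counts.

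\begin{cor}
For each $n\ge2$, the maximum number of equilibria over all markets and all comonotone risk measures is $n^2-n+1$. For each $n\ge3$ and $K\ge1$, the maximum number of components of equilibria with positive prices, over all markets and all risk sets with $K$ extreme points, is $2K-1$.
\end{cor}

\subsection{A market with no stable equilibrium}
In \cite{GLP} the tâtonnement misses one equilibrium out of three. With one more scenario there may be no stable equilibrium at all.

\begin{prop}
Let $n=3$, $c=\frac{46}3$, $(c_1,c_2,c_3)=(\frac3{10},\frac{15}2,28)$, $r=(2,2,2)$ and $V=(25,21,32)$. Let $\cQ$ be the segment joining $Q^-=(\frac14,\frac12,\frac14)$ to $Q^+=(\frac25,\frac15,\frac25)$. The only equilibrium is $\pi=(3,15,28)$, and it is unstable.
\end{prop}

\begin{proof}
Here $\kappa=(\frac6{23},\frac{30}{19},\frac{28}{15})$, $p(1)=(3,15,28)$ and $g(1)=(18,30,42)$. The consumption at these prices is $y=(11,3,2)$. We have $Q^+-Q^-=\frac3{20}v$ with $v=(1,-2,1)$, and
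\[
v\cdot g(1)=0,\qquad h_{Q^-}(1)=-\tfrac1{12},\qquad h_{Q^+}(1)=\tfrac1{15}.
\]
So $1\in E$, and by \eqref{eq:xi} every equilibrium satisfies $|x-1|\le\frac1{184}$. By \eqref{eq:der},
\[
v\cdot g'(1)=1-\tfrac{66}{23}+\tfrac{180}{19}-\tfrac{56}{15}>3,\qquad |v\cdot g''|\le16 .
\]
Hence $v\cdot g(x)$ has the sign of $x-1$ in this range. For $x>1$ we get $\Phi(x)=\{h_{Q^-}(x)\}$, which is negative. For $x<1$ we get $\Phi(x)=\{h_{Q^+}(x)\}$, which is positive. Thus $E=\{1\}$.

Finally $v\cdot p(1)=1$ and $v\cdot y=7$. By Lemma~\ref{lem:stab}(ii) the Jacobian of the tâtonnement has trace $7-\frac{23}6-\frac{19}{30}-\frac{15}{28}=\frac{839}{420}>0$.
\end{proof}

\begin{remark}
When some prices vanish, we do not claim that the bound $n(2K-1)$ of Theorem~\ref{th:poly} is sharp. Theorem~\ref{th:com} needs no assumption on prices. Both upper bounds use the quadratic data and the fact that there is one producer.
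\end{remark}

\appendix

\section{Markets with prescribed local data}\label{app:local}

Let $(A_i,B_i,C_i)$ be close to $(1,\frac54,-\frac12)$, and set
\[
c_i=\frac{A_i^2}{2(B_i-A_i)},\qquad
\kappa_i=\frac{A_i-C_i}{1+A_i/c_i},\qquad
d_i=1+\frac{A_i}{\kappa_i}.
\]
These are smooth functions of $(A_i,B_i,C_i)$, equal to $2$, $1$ and $2$ at $(1,\frac54,-\frac12)$. In particular $0<\kappa_i<c_i$, so $r_i=(1/\kappa_i-1/c_i)^{-1}$ and $V_i=r_id_i$ are positive. By the definitions of $p_i$ and $g_i$ and by \eqref{eq:der}, this scenario has
\[
p_i(1)=A_i,\qquad g_i(1)=B_i,\qquad g_i'(1)=C_i .
\]

\begin{proof}[Proof of Lemma~\ref{lem:zoom}]
Write $\ell_i(t)=a_i+s_it$. Take $c=1$ and
\[
(A_i,B_i,C_i)=\big(1+2\varepsilon u_i,\ \tfrac54+\varepsilon^2a_i,\ -\tfrac12+\varepsilon s_i\big).
\]
Then $\kappa_i=1+O(\varepsilon)$, $d_i=2+O(\varepsilon)$ and $g_i''=-\frac32+O(\varepsilon)$. For small $\varepsilon$ and $|t|\le T$ the prices are positive, and we have the exact expansions
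\begin{align*}
g_i(1+\varepsilon t)&=\tfrac54-\tfrac12\varepsilon t+\varepsilon^2\ell_i(t)+\tfrac12g_i''\varepsilon^2t^2,\\
p_i(1+\varepsilon t)-(1+\varepsilon t)&=2\varepsilon u_i-(1+\kappa_i)\varepsilon t .
\end{align*}
Take differences in the first line and expectations in the second.
\end{proof}

\section{Stability of equilibria}\label{app:stab}

The two cases below extend to $n$ scenarios the regimes of the producer computed in \cite{GLP}.

\begin{lem}\label{lem:stab}
Let $\FF$ be polyhedral, and let $x\in E$ have positive prices. Put $y_i=x+p_i(x)/c_i$.

(i) If $M(x)$ is a single point, the equilibrium is stable.

(ii) Suppose that $M(x)$ contains exactly two extreme points $Q^-,Q^+$ of $\cQ$, and that $h_{Q^-}(x)<0<h_{Q^+}(x)$. Let $v$ be a positive multiple of $Q^+-Q^-$. Then the tâtonnement is smooth near $p(x)$, and its Jacobian $\mathcal J$ at $p(x)$ satisfies
\[
\det(-\mathcal J)=\frac{v\cdot g'(x)}{v\cdot p(x)}\prod_i\frac1{\kappa_i},\qquad
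\tr\mathcal J=\frac{v\cdot y}{v\cdot p(x)}-\sum_i\frac1{\kappa_i}.
\]
The equilibrium is unstable if $v\cdot g'(x)<0$ or if $\tr\mathcal J>0$.
\end{lem}

\begin{proof}
Consumption is positive near $p(x)$, so the tâtonnement reads $\dot\pi_i=d_i-\pi_i/\kappa_i-X(\pi)$. Wherever $X$ is smooth,
\[
-\mathcal J=\diag(1/\kappa_i)+\one\,\nabla X^{\top}.
\]

(i) Let $M(x)=\{Q\}$. For $\pi$ near $p(x)$, the probability $Q$ remains the worst case at the decision $Q\cdot\pi/c$. So $X(\pi)=Q\cdot\pi/c$. The matrix
\[
-\diag(Q_i)\,\mathcal J=\diag(Q_i/\kappa_i)+QQ^\top/c
\]
is symmetric and positive definite. Hence all eigenvalues of $\mathcal J$ are real and negative.

(ii) Note that $v\cdot p(x)>0$. For $\pi$ near $p(x)$, the probabilities $Q^-$ and $Q^+$ give the same expected profit at the decision
\[
\tilde X(\pi)=-\frac1{v\cdot\pi}\sum_i\frac{v_i\pi_i^2}{2c_i},
\]
and $\tilde X(p(x))=x$. By continuity they remain the only minimizing extreme points at this decision, and $Q^-\cdot\pi<c\tilde X(\pi)<Q^+\cdot\pi$. So $X=\tilde X$ near $p(x)$, and $\partial_iX=-v_iy_i/(v\cdot p(x))$ at $p(x)$. This gives the trace. The determinant of $-\mathcal J$ is $(1+\sum_i\kappa_i\partial_iX)\prod_i\kappa_i^{-1}$, and \eqref{eq:der} puts it in the stated form.

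If $\det(-\mathcal J)<0$ or $\tr\mathcal J>0$, then $\mathcal J$ has an eigenvalue with positive real part, which implies instability.
\end{proof}

\end{document}
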